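# When does private information delay a sale? Optimal selling time beyond the relaxed problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller commits to a deterministic mechanism for selling one object to a buyer whose value is a privately observed, stochastically increasing Markov process. Yoon (2021) shows, under two order conditions, that the solution of the relaxed problem never sells before the efficient time. In his smooth model, we replace both conditions by a weaker one: monotonicity of the complete-information stopping gain. This condition is necessary and sufficient for the stopping gain to decrease in the information rent, and it also replaces three of the five hypotheses of his implementation theorem. We then retain all incentive constraints. With bounded values and strict dynamic single crossing, an optimal mechanism exists and is a threshold rule. If, in addition, each transition except the last mixes two fixed distributions with a strictly increasing weight, every optimal mechanism almost surely sells no earlier than the efficient time, for every initial distribution and every horizon. With three periods, a total positivity condition can replace the mixture condition. Some such restriction is needed: for a three-period autoregressive process that satisfies both of Yoon's order conditions, every optimal mechanism sells too early with positive probability.

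Keywords: optimal stopping, dynamic mechanism design, global incentive constraints, spanning condition, delay

JEL Classification: C61; D42; D82

## 1 Introduction

We ask whether a revenue-maximizing seller of one indivisible object trades later than is efficient when the buyer privately observes the evolution of his value. The seller has commitment power and uses a deterministic mechanism. The value is a Markov process in which a higher value today makes higher values tomorrow more likely.

Yoon (2021) studies this question through the relaxed problem, which keeps only the local incentive constraints. That problem is one of optimal stopping with payoff
$$\psi_t=\theta_t-r_t,$$
where $\theta_t$ is the value and $r_t$ is an inherited information rent. Under two order conditions on the pair $(\theta_t,r_t)$, his Theorem 1 and Corollary 2 show that the relaxed rule has a threshold form and never sells before the efficient time. Under three more conditions, his Theorem 2 shows that this rule is implementable. These results leave open what the seller does when it is not.

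We first sharpen the analysis of the relaxed problem. The stopping gain decreases in the rent if and only if the complete-information stopping gain increases in the value. This single condition yields delay. In the implementation theorem, it replaces the two order conditions and the pointwise bound on impulse responses (Theorem 1).

We next turn to the seller's actual problem, assuming bounded values and strict dynamic single crossing. An optimal mechanism exists, and every incentive compatible mechanism is a threshold rule (Theorem 2).

Our main result, Theorem 3, adds a spanning condition: each transition other than the last is a mixture of two fixed distributions, with a weight that is strictly increasing in the current value. We show that any feasible mechanism can then be modified so that it never sells early, while the seller gains at least the whole option value that its early sales destroyed. The horizon may be infinite and the initial distribution is arbitrary. Neither densities nor monotone virtual valuations are required. For three periods, Proposition 1 obtains the same conclusion under total positivity.

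Finally, delay is not a general property of optimal mechanisms. Theorem 4 gives a three-period autoregressive process for which the relaxed rule delays sale but every optimal mechanism sometimes sells early. The conclusion of Theorem 3 also fails for mixtures of three distributions.

Our treatment of the relaxed problem uses the revenue formula and the monotonicity test of Pavan *et al.* (2014). The link between dynamic single crossing and cutoff rules is due to Kruse and Strack (2015), who consider transfers that depend only on the stopping decision. The existence proof uses promised payoff functions as states, following Fernandes and Phelan (2000). The spanning condition comes from the moral hazard model of Grossman and Hart (1983). Board (2007) obtains late exercise when options are sold through an upfront fee and a strike price.

Several papers examine dynamic screening when local constraints do not suffice. Battaglini (2005) solves a two-state model of repeated trade, and Battaglini and Lamba (2019) show that the first-order approach often fails with more states. Garrett *et al.* (2018) study average and long-run distortions without that approach. Krasikov and Lamba (2026) find the optimal deterministic mechanism for a good consumed at a fixed date. Krähmer and Strausz (2017) and Li and Shi (2025) analyze nonregular versions of the two-period model of Courty and Li (2000).

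In static screening with single crossing, distortions are downward for arbitrary type distributions (Hellwig, 2010). Without single crossing they can be upward (Schottmüller, 2015). Our construction starts from the familiar static device of truncating an allocation at the efficient level. The new step is to repair the damage that truncation does to incentives in earlier periods. We are not aware of an earlier pathwise delay theorem for this selling problem that covers arbitrary horizons and binding global constraints.

Section 2 describes the efficient benchmark, and Section 3 states the results. Section 4 works through examples, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 The complete-information benchmark

Periods are $t=1,\ldots,T$, with $2\le T\le\infty$. The discount factor is $\delta\in(0,1]$, and $\delta<1$ if $T=\infty$. The value $\theta_t$ lies in $\Theta=[\underline\theta,\overline\theta]$, where $0\le\underline\theta<\overline\theta\le\infty$. It has initial distribution $F_1$ and transitions $F_{t+1}(\cdot\mid x)$. We assume throughout that $F_{t+1}(y\mid x)$ is decreasing in $x$ and that discounted sums of values have finite conditional expectations. Monotonicity is weak unless we say otherwise.

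Write
$$P_tW(x)=\delta\int W(y)\,dF_{t+1}(y\mid x),$$
with $P_T=0$ if $T<\infty$. A stopping time takes the value $\infty$, with payoff zero, if there is no sale. The maximal surplus, the continuation value and the stopping gain satisfy
$$V_t^0(x)=\max\{x,C_t^0(x)\},\qquad C_t^0=P_tV_{t+1}^0,\qquad G_t^0(x)=x-C_t^0(x).$$
The efficient stopping sets and the efficient time are
$$Z_t=\{x:G_t^0(x)\ge0\},\qquad \tau^0=\inf\{t:\theta_t\in Z_t\}.$$

We use two standard facts (Chow *et al.*, 1971). The process $\delta^{t-1}V_t^0(\theta_t)$ is a supermartingale. Starting from any stopping time, the rule that stops on first entering the sets $Z_t$ attains the maximal surplus. We call this the efficient rule.

## 3 Optimal selling time under private information

### *3.1. Mechanisms*

Let $h$ be the list of reports made before period $t$, none of which led to a sale. After the report $\hat x$, a mechanism specifies a decision $q_t(h,\hat x)\in\{0,1\}$ and a transfer $\mu_t(h,\hat x)$, both Borel measurable. A sale ends the mechanism. A buyer of type $x$ who reports $\hat x$ and is truthful afterwards obtains
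$$U_t(\hat x,x;h)=\begin{cases}x-\mu_t(h,\hat x)&\text{if }q_t(h,\hat x)=1,\\ P_t[U_{t+1}(\cdot\,;h,\hat x)](x)-\mu_t(h,\hat x)&\text{otherwise,}\end{cases}\tag{1}$$
where $U_t(x;h)=U_t(x,x;h)$.

The mechanism is *incentive compatible* if $U_t(x;h)\ge U_t(\hat x,x;h)$ for all $t,h,x,\hat x$. It is *feasible* if, in addition, $U_1\ge0$. If $\tau$ is its sale period, the revenue from the initial type $x$ is
$$\Pi(x)=E[\delta^{\tau-1}\theta_\tau\mid\theta_1=x]-U_1(x).\tag{2}$$
An *optimal* mechanism maximizes $\int\Pi\,dF_1$ among feasible mechanisms.

### *3.2. An exact condition for the relaxed problem*

In this subsection we adopt the smoothness and integrability conditions of Yoon (2021). In particular, the distributions have densities, $f_1>0$, and
$$\kappa_{t+1}(y\mid x):=-\frac{\partial F_{t+1}(y\mid x)}{\partial x}=I_{t+1}(y\mid x)\,f_{t+1}(y\mid x)$$
is continuous in $x$. Here $I_{t+1}\ge0$ is the impulse response. Put $I_{t,s}=\prod_{j=t+1}^sI_j(\theta_j\mid\theta_{j-1})$, with $I_{t,t}=1$. We take the sum
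$$N_t(x)=\sum_{s\ge t}\delta^{s-t}E[I_{t,s}\mid\theta_t=x]$$
to be locally bounded. The inherited rent is $r_t=I_{1,t}\,(1-F_1(\theta_1))/f_1(\theta_1)$.

For a stopping rule $\tau$, let $D_t(x;h)=E[\delta^{\tau-t}I_{t,\tau}\mid h,\theta_t=x]$. Set $D_t(\hat x,x;h)=1$ if the report $\hat x$ leads to a sale, and otherwise set
$$D_t(\hat x,x;h)=\delta\int D_{t+1}(y;h,\hat x)\,\kappa_{t+1}(y\mid x)\,dy.\tag{3}$$
We use two results of Pavan *et al.* (2014), in the form given by Yoon (2021, Sections 3.1–3.2 and Theorem A).

- *Revenue formula.* An incentive compatible mechanism earns $E[\delta^{\tau-1}(\theta_\tau-r_\tau)]-U_1(\underline\theta)$.
- *Average monotonicity.* If $D_t(\hat x,x;h)$ is increasing in $\hat x$ for all $t,x,h$, then some transfers make the rule incentive compatible, with $U_1(x)=\int_{\underline\theta}^xD_1(z)\,dz$.

The relaxed problem maximizes $E[\delta^{\tau-1}(\theta_\tau-r_\tau)]$ over all stopping rules. Its Bellman equation is
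$$V_t(x,r)=\max\{x-r,C_t(x,r)\},\qquad C_t(x,r)=\delta\int V_{t+1}\bigl(y,rI_{t+1}(y\mid x)\bigr)\,dF_{t+1}(y\mid x),$$
with $C_T=0$. Let $G_t(x,r)=x-r-C_t(x,r)$, so that $G_t(x,0)=G_t^0(x)$. The *relaxed rule* stops at the first $t$ with $G_t(\theta_t,r_t)\ge0$.

Yoon's Assumptions 3 and 4 give the following two properties of this rule.

**(R1)** After each history, the reports that lead to a sale form an upper set.

**(R2)** For each $h$ and $y$, the rent $r_{t+1}(h,\hat x,y)$ is decreasing in $\hat x$ over the reports that lead to waiting.

**Theorem 1.** *In the smooth model:*

*(a) For each $t$, the gain $G_t(x,r)$ is decreasing in $r\ge0$ for every $x$ if and only if $G_t^0$ is increasing.*

*(b) If every $G_t^0$ is increasing, the relaxed rule stops no earlier than $\tau^0$ along every realization.*

*(c) If every $G_t^0$ is increasing and (R1) and (R2) hold, the relaxed rule is the allocation rule of an optimal mechanism.*

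The proof rests on two observations. The gain is concave in $r$, and its slope at $r=0$ is minus the derivative of $G_t^0$.

Yoon's Assumptions 1 and 2 imply that $G_t^0$ is increasing, by his Theorem 1 at $r=0$. Hence (b) and (c) contain his Corollary 2 and Theorem 2, and his bound $\delta I_{t+1}\le1$ is not needed. We do not claim that $G_t$ is monotone in $x$ at a fixed $r>0$, and neither conclusion requires it.

The weakening is substantial. Let $m(x)=E[\theta_{t+1}\mid\theta_t=x]$ and $\bar I(x)=E[I_{t,t+1}\mid\theta_t=x]$, so that $m'=\bar I$. Yoon's Assumption 1 requires $x-\delta m(x)-r(1-\delta\bar I(x))$ to increase in $x$. If this holds for all $r\ge0$, then $\bar I$ is increasing. His Assumption 2 makes the next rent stochastically decreasing in $x$, so $\bar I$ is decreasing. Together they force an affine conditional mean, which Theorem 1 does not.

Condition (R2) nevertheless remains restrictive. If $f_2(\underline\theta\mid x)>0$, then $I_2(\underline\theta\mid x)=0$, so the lowest second-period report erases the rent. If that report leads to waiting, (R2) forces $r_3=0$ after every higher waiting report too. This motivates a direct study of the seller's problem.

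### *3.3. Existence and threshold form*

From now on, we assume no densities unless we say so. Mechanisms are required to have uniformly bounded transfers, so that all discounted sums converge.

**Assumption 1.** (Bounded values and strict dynamic single crossing) The bound $\overline\theta$ is finite, and $x-\delta E[\theta_{t+1}\mid\theta_t=x]$ is strictly increasing in $x$ for every $t<T$.

**Theorem 2.** *Under Assumption 1, an optimal mechanism exists for every $F_1$. In every incentive compatible mechanism and after every history, the reports that lead to a sale form an upper set.*

### *3.4. A delay theorem for optimal mechanisms*

**Assumption 2.** (Spanning) For every $t$ with $2\le t<T$, there are distributions $\Phi_t^0,\Phi_t^1$ on $\Theta$ and a strictly increasing function $\alpha_t:\Theta\to[0,1]$ such that
$$F_t(\cdot\mid x)=(1-\alpha_t(x))\,\Phi_t^0+\alpha_t(x)\,\Phi_t^1.$$

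Thus the current value determines the probability that the next value is drawn from a favorable regime. The two distributions may change over time, and the weight may be nonlinear. Independent values correspond to $\Phi_t^0=\Phi_t^1$. The assumption does not restrict $F_1$ or the last transition, so it is vacuous when $T=2$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Take any feasible mechanism, with sale period $\tau$ and revenue function $\Pi$. There is a feasible mechanism that sells in period $t$ only to reports in $Z_t$ and whose revenue function satisfies*
$$\widetilde\Pi(x)\ \ge\ \Pi(x)+E\bigl[\delta^{\tau-1}\bigl(V_\tau^0(\theta_\tau)-\theta_\tau\bigr)\bigm|\theta_1=x\bigr]\qquad\text{for every }x.\tag{4}$$
*Consequently, for every $F_1$, every optimal mechanism has $\tau\ge\tau^0$ almost surely, and some optimal mechanism has $\tau\ge\tau^0$ along every realization.*

The idea is as follows. An early sale can be replaced by the right to take the object at the efficient time. This raises surplus and flattens the buyer's payoff as a function of his current value. In the first period, flattening only lowers information rents. In later periods, it can destroy the incentive to have reported truthfully before. We therefore also give the same right to some lower types, which steepens the payoff and raises surplus again.

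Under spanning, earlier types care about a continuation payoff $W$ only through its level and its *spread*
$$\Delta_tW=\int W\,d\Phi_t^1-\int W\,d\Phi_t^0,$$
because
$$P_{t-1}W(x)=\delta\int W\,d\Phi_t^0+\delta\,\alpha_t(x)\,\Delta_tW.\tag{5}$$
The two changes can therefore be made to offset each other for all earlier types at once.

With three periods, an order condition can take the place of spanning.

**Proposition 1.** *Let $T=3$ and suppose Assumption 1 holds. Suppose that $\kappa_2=-\partial F_2/\partial x$ exists, is continuous on $\Theta^2$, and is positive for interior $y$. If $\kappa_2(y'\mid x)/\kappa_2(y\mid x)$ is increasing in $x$ for all interior $y<y'$, then the conclusions of Theorem 3 hold.*

The ratio condition is total positivity of order two. It holds, for example, for $F_2(y\mid x)=y^{1+x}$ on $[0,1]$.

### *3.5. Early sale can be optimal*

**Theorem 4.** *Let $T=3$, $\delta=1$ and $\Theta=[0,400]$. There is a process*
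$$\theta_{t+1}=\tfrac12\theta_t+\epsilon_{t+1},$$
*with a smooth positive initial density and independent shocks having smooth, period-specific densities, for which every optimal mechanism has $\tau<\tau^0$ with positive probability. The same is true of a process that satisfies Assumption 1 and whose first transition is a mixture of three fixed distributions.*

The autoregressive process has the constant impulse response $1/2$. It satisfies our Assumption 1, Yoon's Assumptions 1 and 2, and his impulse bound. Thus the hypotheses under which he proves delay for the relaxed rule do not imply delay for the optimal mechanism. By Theorem 3, no such example exists under Assumption 1 with only two periods.

## 4 Applications and examples

The first example illustrates Theorem 1. The second shows that Theorem 3 applies where the relaxed rule is not implementable. The third underlies Theorem 4.

**Example 1.** (A nonlinear conditional mean) Let $T=2$ and $\delta=1$, let $F_1$ be uniform on $[0,1]$, and let $F_2(y\mid x)=y^x$, ignoring the degenerate type $x=0$. This is Yoon's Example 5. It lies outside his Theorem 2, and he verifies its implementability by direct calculation.

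Here $G_1^0(x)=x^2/(1+x)$ is increasing, and $r_2=-(1-x)y\ln y/x$ is decreasing in $x$. The stopping sets that he computes are upper sets. So the hypotheses of Theorem 1(c) hold.

**Example 2.** (Delay when the relaxed rule fails) Let $T=3$ and $\delta=1$, let $F_1$ be uniform on $[0,1]$, and let both transitions be
$$F(y\mid x)=(1-x)(2y-y^2)+xy^2.$$
This adds one period to Yoon's Example 4, and Assumptions 1 and 2 hold. We have $\kappa(y\mid x)=2y(1-y)$ and $E[\theta_{t+1}\mid\theta_t=x]=(1+x)/3$.

Write $(x,y,z)$ for the three values. Direct calculation gives
$$\psi_3\,f(z\mid y)=2yz^2+2z(1-z)(1-y-r_2),\tag{6}$$
$$(1-y-r_2)\,f(y\mid x)=2(1-y)\,[xy+(1-x)(1-2y)],\tag{7}$$
$$g(x,y):=\bigl(\psi_2-E[\psi_3\mid x,y]\bigr)f(y\mid x)=\tfrac23\,[xy(2y-1)-(1-x)(1-y)].$$

A third-period cutoff $c$ gives a waiting buyer a payoff that is affine in $y$, with slope $\int_c^12z(1-z)\,dz$. Incentive compatibility therefore requires this cutoff to decrease in the second report.

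The relaxed rule violates this requirement. For $x\le1/4$ and $y\le3/4$ it waits twice, since $\psi_1<0$ and $g<0$. By (6) and (7), it then serves every $z$ if $y\le1/2$, but it refuses small positive $z$ if $y$ is near $3/4$.

The optimal mechanism can still be found. Given $x$, an incentive compatible mechanism refuses each $z$ after an interval of waiting reports $y$ with endpoints $0$ and $b$. By (6) and (7), the virtual surplus forgone on this interval is nonnegative, because
$$\int_0^b(1-y)(1-2y)\,dy=b\left(1-\tfrac32b+\tfrac23b^2\right)\ge0.$$
Revenue is thus bounded by the best virtual surplus among rules that always sell by period 3.

The best such rule sells in period 2 when $g(x,y)\ge0$, that is, when
$$y\ge c_2(x)=\frac{2x-1+\sqrt{1+4x-4x^2}}{4x},\qquad c_2(0)=1.$$
It sells in period 1 when $(16x-12)/9\ge\int_0^1g(x,y)^+dy$. Since $\partial g/\partial x\le2/3$, this defines a cutoff $c_1$, which is approximately $0.805$.

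The function $c_2$ decreases from $1$ to $1/2$, and $D_t\le1/3$ at waiting reports. Average monotonicity therefore holds, and the rule is optimal. The efficient cutoffs are $17/28$ and $1/2$, so sale is delayed, as Theorem 3 predicts.

**Example 3.** (Early sale) Let $T=3$ and $\delta=1$, with
$$\theta_2=\tfrac12\theta_1+\epsilon_2,\qquad\theta_3=\tfrac12\theta_2+75.$$
The initial types $L,M,H$ have values $0,200,240$ and probabilities $0.974,\ 0.001,\ 0.025$. The second-period value is distributed as follows.

| Probability | 0.04 | 0.01 | 0.45 | 0.50 |
|---|---|---|---|---|
| Type $L$ | 0 | 48 | 75 | 176 |
| Type $M$ | 100 | 148 | 175 | 276 |
| Type $H$ | 120 | 168 | 195 | 296 |

Since $E[\epsilon_2]=122.23>120$, it is efficient for all three types to wait in period 1. Sale in period 2 is efficient exactly when $\theta_2\ge150$.

Appendix C exhibits a menu that outperforms every mechanism without early sale. It gives $M$ an option that expires in period 2 and has strike price $120$. The exclusion of low values makes this option unattractive to $H$. The low strike price, paid for by the upfront fee, makes it unattractive to $L$. Type $M$ exercises it at the value $148$, which is too early.

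## 5 Discussion

We have separated delay in the relaxed problem from delay in the seller's actual problem. In the smooth model, the former needs only a monotone complete-information stopping gain. The latter holds under Assumption 1 and spanning, whatever the initial distribution and horizon. It can fail under Assumption 1 alone, because an early sale may help to deter a lower type from overstating his value.

Three limitations deserve mention. Spanning is sufficient but, by Proposition 1, not necessary, and we have not characterized all processes that guarantee delay. Early sale is rare in Example 3, and we do not know how much revenue it can add in general. Finally, our results concern deterministic mechanisms. Randomization can raise revenue when the relaxed approach fails (Li and Shi, 2025), and its effect on timing requires a separate analysis.

## Appendix A: The relaxed problem

**Proof of Theorem 1:** Define
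$$K_tu(x)=\delta\int u(y)\,\kappa_{t+1}(y\mid x)\,dy,$$
with $K_T=0$. Then $N_t=1+K_tN_{t+1}$. We will use the following fact:
$$\text{if }0\le e_t\le N_t\text{ and }e_t\le K_te_{t+1}\text{ a.e. for all }t,\text{ then }e_t=0\text{ a.e.}\tag{A1}$$
This is immediate when $T<\infty$. When $T=\infty$, we have $e_t\le K_t\cdots K_{s-1}N_s$ a.e., and the right-hand side is a tail of the convergent series defining $N_t$.

We first differentiate the complete-information value. Suppose $V_{t+1}^0$ is increasing and locally Lipschitz, with derivative $v_{t+1}$. By Tonelli's theorem, for $x<x'$,
$$C_t^0(x')-C_t^0(x)=\delta\int v_{t+1}(y)\,[F_{t+1}(y\mid x)-F_{t+1}(y\mid x')]\,dy=\int_x^{x'}K_tv_{t+1}.\tag{A2}$$
For a finite horizon, backward induction gives $0\le V_t^0(x')-V_t^0(x)\le\int_x^{x'}N_t$. This bound passes to the infinite-horizon value, which is the limit of the finite-horizon values. Hence (A2) holds in both cases, and $0\le v_t\le N_t$.

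Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus, almost everywhere,
$$v_t=1\ \text{ on }\{G_t^0\ge0\},\qquad v_t=K_tv_{t+1}\ \text{ on }\{G_t^0\le0\}.\tag{A3}$$

We next differentiate in $r$. We have
$$V_t(x,r)=\sup_{\tau\ge t}E[\delta^{\tau-t}(\theta_\tau-rI_{t,\tau})\mid\theta_t=x],$$
and $C_t$ is the same supremum over $\tau>t$. Both are therefore convex and decreasing in $r$.

Let $-\ell_t(x)$ be the right derivative of $V_t(x,\cdot)$ at zero, so that $0\le\ell_t\le N_t$. By monotone convergence of difference quotients, the right derivative of $C_t(x,\cdot)$ at zero is $-K_t\ell_{t+1}(x)$. Hence $\ell_t$ equals $1$, $\min\{1,K_t\ell_{t+1}\}$ or $K_t\ell_{t+1}$ according as $G_t^0$ is positive, zero or negative.

Comparing with (A3) gives $|\ell_t-v_t|\le K_t|\ell_{t+1}-v_{t+1}|$ a.e. By (A1), $\ell_t=v_t$ a.e. Therefore
$$\frac{\partial G_t}{\partial r}(x,0+)=K_tv_{t+1}(x)-1\qquad\text{for every }x.$$

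Since $G_t(x,\cdot)$ is concave, it is decreasing if and only if $K_tv_{t+1}(x)\le1$. By Fatou's lemma, $K_tv_{t+1}$ is lower semicontinuous. So this inequality holds everywhere if and only if it holds almost everywhere. By (A2), the latter says that $G_t^0$ is increasing. This proves (a).

For (b), part (a) shows that $G_t(\theta_t,r_t)\ge0$ implies $G_t^0(\theta_t)\ge0$.

For (c), let $d_t(x,r)=E[\delta^{\tau-t}I_{t,\tau}\mid\theta_t=x]$, where $\tau$ is the relaxed rule started at $(x,r)$. This rule attains $V_t(x,r)$, so $-d_t(x,r)$ is a subgradient of $V_t(x,\cdot)$ at $r$. Hence $d_t$ is decreasing in $r$. Moreover, $d_t(\cdot,0)$ equals $1$ on $Z_t$ and $K_td_{t+1}(\cdot,0)$ elsewhere. By (A1) and (A3), $d_t(\cdot,0)=v_t$ a.e.

At a waiting report, (3) becomes
$$D_t(\hat x,x;h)=\delta\int d_{t+1}\bigl(y,r_{t+1}(h,\hat x,y)\bigr)\,\kappa_{t+1}(y\mid x)\,dy.$$
By (R2), this is increasing in $\hat x$ over waiting reports. It is at most $K_tv_{t+1}(x)\le1$. By (R1), the sale reports, at which $D_t=1$, lie above the waiting reports.

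Average monotonicity now gives a feasible mechanism with $U_1(\underline\theta)=0$. By the revenue formula, it earns the value of the relaxed problem, which no feasible mechanism exceeds. *Q.E.D.*

## Appendix B: Proofs for Sections 3.3 and 3.4

Assumption 1 is maintained in this appendix. Let $\iota(x)=x$, and let $\mathcal L$ be the set of increasing 1-Lipschitz functions on $\Theta$. We say that $w$ *supports $U$ at $x$* if $U-w$ attains its minimum over $\Theta$ at $x$.

By (1), incentive compatibility means that $U_t(\cdot\,;h)$ is supported at each sale report by $\iota$, and at each waiting report $x$ by $P_tU_{t+1}(\cdot\,;h,x)$. Given a mechanism, the recursion for truthful payoffs has only one uniformly bounded solution. We use this to identify the payoffs of the mechanisms constructed below.

**Lemma 1.** *If $W\in\mathcal L$, then $P_tW\in\mathcal L$ and $\iota-P_tW$ is strictly increasing. In an incentive compatible mechanism, every $U_t(\cdot\,;h)$ belongs to $\mathcal L$. Also $V_t^0\in\mathcal L$, and $G_t^0$ is continuous and strictly increasing.*

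**Proof:** The operator $P_t$ preserves monotonicity, and $\iota-P_tW=(\iota-P_t\iota)+P_t(\iota-W)$. This gives the first claim.

Let $e_t$ be the supremum over $h$ of the uniform distance from $U_t(\cdot\,;h)$ to $\mathcal L$. The function $U_t(\cdot\,;h)$ is the supremum over $\hat x$ of the functions in (1). The set $\mathcal L$ is closed under adding constants and under finite-valued suprema. Hence $e_t\le\delta e_{t+1}$. If $T<\infty$, then $e_T=0$. If $T=\infty$, then $(e_t)$ is bounded and $\delta<1$. In both cases $e_t=0$ for all $t$.

The efficient rule with zero transfers is incentive compatible and has payoffs $V_t^0$. This gives the last claims. *Q.E.D.*

**Proof of Theorem 2:** By Lemma 1, the payoff from any sale report minus the payoff from any waiting report is strictly increasing in the true type. Hence the sale reports form an upper set.

For existence, let $\mathcal L_0=\{U\in\mathcal L:U(\underline\theta)=0\}$, which is compact in the uniform norm. The transitions are weakly continuous, since stochastic dominance and Assumption 1 give
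$$\int|F_{t+1}(y\mid x)-F_{t+1}(y\mid x')|\,dy\le|x-x'|/\delta.$$

Suppose we have a compact set $\mathcal U_{t+1}\subseteq\mathcal L_0$ containing $0$, and a bounded upper semicontinuous function $S_{t+1}$ on $\Theta\times\mathcal U_{t+1}$. At $(x,U)\in\Theta\times\mathcal L_0$, allow two kinds of action.

- Sell, if $\iota$ supports $U$ at $x$. The value of this action is $x$.
- Promise $W\in\mathcal U_{t+1}$, if $P_tW$ supports $U$ at $x$. Its value is $P_t[S_{t+1}(\cdot,W)](x)$.

Let $\mathcal U_t$ be the set of $U$ for which some action is allowed at every $x$. Let $S_t(x,U)$ be the largest value of an allowed action. The allowed actions have a compact graph, and their values are upper semicontinuous by weak continuity. So $\mathcal U_t$ is compact and contains $0$, and $S_t$ is bounded and upper semicontinuous.

If $T<\infty$, start this recursion from $\mathcal U_{T+1}=\{0\}$ and $S_{T+1}=0$. If $T=\infty$, start it in period $n+1$ from $\mathcal L_0$ and the constant function $\overline\theta$. The resulting sets $\mathcal U_t^n$ and functions $S_t^n$ decrease in $n$, and we let $\mathcal U_t$ and $S_t$ be their limits.

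These limits satisfy the same recursion. Indeed, fix $x$ and $U\in\mathcal U_t$, and take a cluster point of the maximizing actions as $n\to\infty$. This action is allowed in the limit problem. By upper semicontinuity, its value computed with any $S_{t+1}^m$ is at least $S_t(x,U)$. Letting $m\to\infty$ gives one direction, and the other follows from monotonicity in $n$.

Now take any feasible mechanism. By backward induction, carried out for each $n$ if $T=\infty$, its normalized payoffs $U_t(\cdot\,;h)-U_t(\underline\theta;h)$ lie in $\mathcal U_t$, and its continuation surplus is bounded by $S_t$. Its revenue is therefore at most
$$\max_{U\in\mathcal U_1}\int[S_1(x,U)-U(x)]\,dF_1(x).\tag{B1}$$
The maximum exists by compactness and Fatou's lemma.

To attain (B1), choose maximizing actions in a Borel way. This is possible for an upper semicontinuous objective with a closed constraint graph and a compact action space (Bertsekas and Shreve, 1978, Proposition 7.33). Start from a maximizer of (B1). In state $U$ and after the report $x$, take the chosen action and charge $w(x)-U(x)$, where $w$ is its supporting function. If the action is a promise $W$, move to state $W$.

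Transfers are bounded, the buyer's payoff function in state $U$ is $U$, and the surplus is $S_t$. The mechanism is thus feasible and earns (B1). *Q.E.D.*

The next lemma describes the modification made in one period. Fix $t<T$ and $U\in\mathcal L$. Suppose each type $x$ has a function $w_x$ that supports $U$ at $x$, and that each type is of one of three kinds:

- a *sale* type, with $w_x=\iota$;
- a *flat* type, with $w_x\in P_t\mathcal L$ and $C_t^0-w_x$ increasing;
- a *steep* type, with $w_x\in P_t\mathcal L$ and $C_t^0-w_x$ strictly decreasing.

For $\beta\in\Theta$, let $Y_\beta$ consist of the sale types and all types strictly above $\beta$. Partition $\Theta$ into
$$\Theta_1=\{x\le\beta:x\text{ is flat}\},\qquad\Theta_3=Y_\beta\cap Z_t,\qquad\Theta_2=\Theta\setminus(\Theta_1\cup\Theta_3).$$

**Lemma 2.** *There are functions $U^\beta\in\mathcal L$, continuous in $\beta$ in the uniform norm and with $U^\beta(\underline\theta)=U(\underline\theta)$, such that:*

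*(i) $U^\beta$ is supported at $x$ by $w_x$ if $x\in\Theta_1$, by $C_t^0$ if $x\in\Theta_2$, and by $\iota$ if $x\in\Theta_3$;*

*(ii) $U-U^{\overline\theta}$ is increasing;*

*(iii) $V_t^0-U^\beta$ is increasing, and it is constant when $\beta=\underline\theta$.*

**Proof:** For $x<x'$, the support property gives
$$w_x(x')-w_x(x)\le U(x')-U(x)\le w_{x'}(x')-w_{x'}(x).\tag{B2}$$
By (B2) and Lemma 1, the flat, steep and sale types form consecutive intervals in that order, some of which may be empty.

Let $b$, $k$ and $c$ be the infima of the non-flat types, the sale types and $Z_t$, respectively, with $\inf\emptyset=\overline\theta$. By (B2) and continuity, $U-C_t^0$ is decreasing on $[\underline\theta,b]$ and increasing on $[b,\overline\theta]$. Also, $U-\iota$ is constant on $[k,\overline\theta]$.

Put $b_\beta=\min\{b,\beta\}$ and $k_\beta=\max\{\min\{k,\beta\},c\}$, so that $b_\beta\le k_\beta$. Let $U^\beta$ be the continuous function that

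- equals $U$ on $[\underline\theta,b_\beta]$,
- has the increments of $C_t^0$ on $[b_\beta,k_\beta]$, and
- has slope one on $[k_\beta,\overline\theta]$.

It lies in $\mathcal L$ and is continuous in $\beta$. These three intervals contain $\Theta_1$, $\Theta_2$ and $\Theta_3$, respectively.

For $x\in\Theta_1$, the difference $U^\beta-w_x$ equals $U-w_x$ on the first interval and is increasing thereafter. The difference $U^\beta-C_t^0$ is decreasing, constant and increasing on the three intervals in turn. The difference $U^\beta-\iota$ is decreasing, and it is constant on the third interval. This proves (i).

The difference $U-U^{\overline\theta}$ is zero up to $b$, increasing up to $\max\{k,c\}$, and constant thereafter. This proves (ii).

Finally, $V_t^0$ has the increments of $C_t^0$ below $c$ and slope one above $c$. The increments of $U^\beta$ are at most those of $C_t^0$ below $k_\beta$, and $k_\beta\ge c$. When $\beta=\underline\theta$, we have $b_\beta=\underline\theta$ and $k_\beta=c$. This proves (iii). *Q.E.D.*

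**Proof of Theorem 3:** *Step 1: Lemma 2 applies after every history.* Fix $t<T$ and $h$. Let $w_x=\iota$ at sale reports and $w_x=P_tU_{t+1}(\cdot\,;h,x)$ at waiting reports. If $t+1=T$, then $V_T^0=\iota$, so every waiting type is flat by Lemma 1. If $t+1<T$, then (5) shows that a waiting type is flat when
$$\Delta_{t+1}U_{t+1}(\cdot\,;h,x)\le\Delta_{t+1}V_{t+1}^0,\tag{B3}$$
and steep otherwise.

*Step 2: construction.* We proceed forward in time. Call the empty history *active*. At an active history $h$ in period $t<T$, apply Lemma 2 to $U=U_t(\cdot\,;h)$.

If $t=1$, choose $\beta=\overline\theta$ and set $\widetilde U_1=U^{\overline\theta}$.

If $t\ge2$, the preceding report was flat, by the definition of active histories given below. The spread of an increasing function is nonnegative, by (5) and stochastic dominance. Hence Lemma 2 and (B3) give
$$\Delta_tU^{\overline\theta}\le\Delta_tU\le\Delta_tV_t^0=\Delta_tU^{\underline\theta}.$$
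By continuity, there is a largest $\beta$ with $\Delta_tU^\beta=\Delta_tU$. Choose it and set
$$\widetilde U_t(\cdot\,;h)=U^\beta+\int(U-U^\beta)\,d\Phi_t^0.$$
By (5),
$$P_{t-1}\widetilde U_t(\cdot\,;h)=P_{t-1}U_t(\cdot\,;h).\tag{B4}$$

In either case, the new mechanism treats the report $x$ as follows.

- If $x\in\Theta_1$, it waits, and $(h,x)$ is active.
- If $x\in\Theta_2$, it waits and then follows the efficient rule with no further transfers.
- If $x\in\Theta_3$, it sells.

It charges $w(x)-\widetilde U_t(x;h)$, where $w$ is the supporting function in Lemma 2(i). At an active history in period $T$ it coincides with the original mechanism, so (B4) holds there too. Since $Z_T=\Theta$, it sells only to reports in $Z_t$.

The construction is Borel. The cutoffs $b$ and $k$ are determined by the lengths of sections of Borel sets. The chosen $\beta$ is the largest zero of a function that is Borel in $h$ and continuous in $\beta$. Transfers are bounded, because $|\widetilde U_t-U_t|\le2(\overline\theta-\underline\theta)$ at active histories.

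*Step 3: feasibility.* By (B4), a report in $\Theta_1$ leads to the same expected continuation payoff $w_x$ as before, for every true type. A report in $\Theta_2$ leads to $C_t^0$. Hence the truthful payoffs are $\widetilde U_t$ at active histories and $V_t^0$ at all others.

Lemma 2(i) now gives incentive compatibility. Since $\widetilde U_1$ is increasing and agrees with $U_1$ at $\underline\theta$, Lemma 2(ii) gives
$$0\le\widetilde U_1\le U_1.\tag{B5}$$

*Step 4: revenue.* Define a stopping time $\sigma$ along truthful play. At an active history in period $t<T$, set $\sigma=t$ if $\theta_t\in Y_\beta$, and set $\sigma=t+1$ if $\theta_t$ is a steep type outside $Y_\beta$. In the remaining case $\theta_t\in\Theta_1$, and the history stays active. At an active history in period $T$, set $\sigma=T$ if the original mechanism sells. If none of these events occurs, set $\sigma=\infty$.

Every sale type belongs to $Y_\beta$, and the original mechanism makes steep types wait. Hence $\sigma\le\tau$. The new sale period is
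$$\tilde\tau=\inf\{t\ge\sigma:\theta_t\in Z_t\}.$$
Conditional on $\theta_1=x$, the facts in Section 2 and optional sampling give
$$E[\delta^{\tilde\tau-1}\theta_{\tilde\tau}]=E[\delta^{\sigma-1}V_\sigma^0(\theta_\sigma)]\ge E[\delta^{\tau-1}V_\tau^0(\theta_\tau)].$$
Together with (2) and (B5), this proves (4).

If the original mechanism is optimal, the last term of (4) must integrate to zero. Since $V_t^0(x)>x$ outside $Z_t$, we get $\theta_\tau\in Z_\tau$ almost surely on $\{\tau<\infty\}$. Thus $\tau\ge\tau^0$ almost surely. Applying the construction to an optimal mechanism from Theorem 2 gives one for which the inequality holds along every realization. *Q.E.D.*

**Proof of Proposition 1:** Fix a first-period waiting report $x$, and let $U=U_2(\cdot\,;x)$. All waiting types in period 2 are flat, so Lemma 2 applies to $U$ with $b=k$. For $W\in\mathcal L$, define
$$\Delta W=\int W'(y)\,\kappa_2(y\mid x)\,dy.$$

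We first establish a claim. Suppose that $W-U$ is increasing below $k$ and decreasing above $k$, and that $\Delta W=\Delta U$. Then $P_1W$ supports $U_1$ at $x$.

If $k$ is an endpoint of $\Theta$, then $W-U$ is monotone, and $\Delta W=\Delta U$ makes it constant. Otherwise, the derivative of $P_1(W-U)$ at $x'$ has the sign of
$$\int(W-U)'(y)\,\frac{\kappa_2(y\mid x')}{\kappa_2(k\mid x')}\,dy.$$
By the ratio condition, this expression is decreasing in $x'$, and it vanishes at $x'=x$. So $P_1(W-U)$ is maximized at $x$. Since $P_1U$ supports $U_1$ at $x$, the claim follows.

Suppose first that $\Delta U\le\Delta V_2^0$. By Lemma 2, $\Delta U^{\overline\theta}\le\Delta U\le\Delta U^{\underline\theta}$. The construction of $U^\beta$ shows that $\Delta U^\beta$ is continuous in $\beta$. Choose the largest $\beta$ with $\Delta U^\beta=\Delta U$. The claim applies to $W=U^\beta$. With $w_x=P_1U^\beta$, the type $x$ is flat, by Lemma 2(iii).

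Suppose instead that $\Delta U>\Delta V_2^0$. Then $k<c$, for otherwise $V_2^0-U$ would be increasing. For $z\in[k,c]$, let
$$W^z(y)=C_2^0(\min\{y,z\})+(y-z)^+.$$
We have $\Delta W^k\ge\Delta U>\Delta V_2^0=\Delta W^c$. Hence $\Delta W^z=\Delta U$ for some $z\in[k,c)$, and the claim applies to this $W^z$. The function $W^z-V_2^0$ is increasing and not constant, so $P_1(W^z-V_2^0)$ is strictly increasing. With $w_x=P_1W^z$, the type $x$ is steep.

Now apply Lemma 2 to $U_1$ with these supporting functions and $\beta=\overline\theta$. Define the new mechanism as in Step 2 above, except that after a flat first report we use the second-period $\beta$ just chosen and set $\widetilde U_2=U^\beta$. The expected continuation payoff after that report is exactly $w_x$. Steps 3 and 4 therefore apply. *Q.E.D.*

## Appendix C: The early-sale example

**Proof of Theorem 4:** We first treat the discrete process of Example 3 and then smooth it. Write $y=\theta_2$. The efficient surpluses of $L$, $M$ and $H$ are $142.615$, $223.24$ and $242.83$. Let
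$$\Pi_0=0.975\times142.615+0.025\times148.555.$$

*Step 1: a menu that earns more than $\Pi_0$.* For a small $\rho>0$, offer three contracts.

- Contract A has the fee $136.115-\rho$. The buyer may buy in period 2 at the price $13-\rho$, and otherwise receives the object free in period 3.
- Contract B has the fee $28.03-3\rho$. The buyer may buy in period 2 at the price $120$, and otherwise receives nothing.
- Contract C has the fee $148.555-3\rho$. The buyer may take the object free in period 2 or in period 3.

At $\rho=0$, the buyer's payoffs are as follows.

| | A | B | C |
|---|---|---|---|
| Type $L$ | 0 | −0.03 | −5.94 |
| Type $M$ | 75 | 75 | 74.685 |
| Type $H$ | 94.275 | 94.2 | 94.275 |

A positive $\rho$ adds between $\rho$ and $2\rho$ to the first column, and $3\rho$ to the others. So for small $\rho$, the types $L,M,H$ strictly prefer A, B, C, respectively, and all obtain positive payoffs. Type $L$ strictly prefers to buy at $y=176$.

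As $\rho\to0$, their expected payments tend to $142.615$, $143.23$ and $148.555$. Revenue thus tends to $\Pi_0+0.000615$. Fix $\rho$ so that it exceeds $\Pi_0$.

*Step 2: without early sale, revenue is at most $\Pi_0$.* Consider a feasible mechanism with $\tau\ge\tau^0$ almost surely. None of the three types buys in period 1.

Since $\theta_3=y/2+75$, the buyer's total payoff after the first report $i$ is an upper envelope of lines in $y$ with slopes $0$, $1/2$ and $1$. These slopes correspond to no sale, sale in period 3 and sale in period 2. The payoff therefore has the form
$$W_i(y)=a_i+\tfrac12(y-j_i)^++\tfrac12(y-k_i)^+,\qquad0\le j_i\le k_i\le400.\tag{C1}$$
We use only three properties of the allocation. A buyer with $y<j_i$ gets nothing, one with $y<k_i$ does not buy in period 2, and one with $y>k_i$ does. In particular, the absence of early sale gives $k_M\ge148$.

Let $u_i=E_i[W_i]\ge0$, and define the decreasing functions
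$$\phi(z)=E_M(y-z)^+-E_L(y-z)^+,\qquad\chi(z)=E_H(y-z)^+-E_M(y-z)^+.$$
The values we need are
$$\phi(0)=100,\quad\phi(100)=84.23,\quad\phi(148)=62.15,\quad\phi(176)=50,$$
$$\chi(0)=\chi(100)=20,\quad\chi(175)=19,\quad\chi(176)=18.55.$$

Suppose first that $j_L>0$ or $k_L>176$. Then the surplus of $L$ falls short of the efficient level by at least $\min\{0.04\times75,\ 0.5\times13\}=3$. Revenue is at most
$$0.974\times139.615+0.001\times223.24+0.025\times242.83<\Pi_0.$$

Suppose next that $j_L=0$ and $k_L\le176$. Since $M$ and $H$ can report $L$, we have $u_M-u_L\ge75$ and $u_H-u_L\ge94.275$. There are two cases.

If $k_M>175$, the surplus of $M$ is at most $223.24-0.45\times12.5=217.615$. The three types then pay at most $142.615$, $142.615$ and $148.555$, so revenue is at most $\Pi_0$.

If $148\le k_M\le175$, we use the constraint that $L$ must not gain by reporting $M$:
$$\phi(j_M)+\phi(k_M)\ge2(u_M-u_L)\ge150.$$
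As $\phi(100)+\phi(148)<150$, this forces $j_M<100$. Since $H$ can report $M$,
$$u_H\ge u_M+\tfrac12[\chi(100)+\chi(175)]\ge94.5.$$
The three types then pay at most $142.615$, $148.24$ and $148.33$. Revenue is at most
$$\Pi_0+0.001\times5.625-0.025\times0.225=\Pi_0.$$

Steps 1 and 2 show that every optimal mechanism sells early with positive probability. They use $F_2(\cdot\mid x)$ only at $x=0,200,240$. We may therefore redefine $F_2$ by linear interpolation between these points, keeping it constant above $240$. The result is a stochastically increasing mixture of three distributions that satisfies Assumption 1. This proves the second assertion of the theorem.

*Step 3: smoothing.* Return to the autoregressive process. Add independent noises with smooth densities supported in $[0,\eta]$ to $\theta_1$, to $\epsilon_2$ and to $\epsilon_3=75$. Then mix the initial distribution with the uniform distribution on $\Theta$, giving the latter weight $\eta$. For small $\eta$, values remain in $\Theta$ and the initial density is smooth and positive.

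All choices that affect payments in Step 1 are strict. Hence the revenue of that menu converges, as $\eta\to0$, to a number above $\Pi_0$.

Suppose that, along a sequence $\eta\to0$, some optimal mechanism has $\tau\ge\tau^0$ almost surely. Optimality gives $U_1(0)=0$, so first-period payoffs are uniformly bounded. In each of the three clusters of initial types, choose one type for which there is almost surely no early sale and whose revenue is at least the cluster average. These types wait in period 1. Let $W_i^\eta$ be the total payoff, as a function of $y$, after the chosen report.

Each $W_i^\eta$ is a supremum of functions of the forms $y-p$ and $E(y/2+\epsilon_3-p)^+-p'$. It is therefore convex and within $\eta$ of a function of the form (C1). Along a subsequence, the three functions converge uniformly to functions of that form. The limits satisfy the first-period incentive and participation inequalities used in Step 2.

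At each $y$, the truthful report supplies a subgradient of $W_i^\eta$. It equals $1$ if the buyer buys in period 2, and half the probability of sale in period 3 otherwise. By convexity, these subgradients are bounded by chord slopes, which converge.

Consider values of $y$ bounded away from the limiting $j_i$ and $k_i$. For small $\eta$, the buyer then buys in period 2 if $y>k_i$ and does not if $y<k_i$. If $y<j_i$, his probability of ever buying tends to zero. The three properties used in Step 2 thus hold in the limit.

It follows that the weighted revenue from the three chosen types has limit superior at most $\Pi_0$. The uniform component contributes at most $400\eta$. So the mechanism eventually earns less than the menu, which contradicts its optimality. Hence, for all small $\eta$, every optimal mechanism sells early with positive probability. Optimal mechanisms exist by Theorem 2. *Q.E.D.*
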